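# A Sharp Threshold for the Dining Cryptographers with Biased Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss of anonymity, measured as channel capacity, in one run of the dining cryptographers protocol against an external observer. Each of $n$ honest users shares coins with at most $d\ge3$ others, and the coins independently give heads with probability $p\in(0,1/2)$. If $2(d-1)\sqrt{p(1-p)}\le1$, then every connected network loses at least $\log n-9$ of the possible $\log n$ bits. This condition cannot be relaxed. For every larger $p$, the capacity converges to a finite constant along explicit $d$-regular vertex-transitive networks, and we identify the constant. Partial anonymity and probable innocence have a different threshold, $p=1/d$. Between the two thresholds the capacity can stay bounded, although no large network satisfies probable innocence.

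## 1 Introduction

In this paper we ask how poor the coins of the dining cryptographers can be before the protocol stops hiding the payer.

Chatzikokolakis, Palamidessi and Panangaden [4] regard an anonymity protocol as a channel from anonymous events to observables, and measure the anonymity it loses by the channel's capacity. For the dining cryptographers with fair coins, this loss is 0 on every connected network [5]. For biased coins, they compute it for three users and find that it grows smoothly with the bias. They also prove, for symmetric channels, that a bound on the ratios within each column of the matrix gives a bound on the capacity which is independent of the number of users.

Neither result says what happens to a large population in which each user can share only a few coins. We show that the smooth curve is then replaced by a jump, located at

$$p_d=\frac12\left(1-\sqrt{1-\frac1{(d-1)^2}}\right).$$

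This is the solution in $(0,1/2)$ of $2(d-1)\sqrt{p(1-p)}=1$. For example, $p_3\approx0.067$ and $p_{10}\approx0.003$.

### 1.1 Contribution

Throughout, $d\ge3$, networks are connected, users are honest, and the attacker sees all the announcements of a single run.

- We prove that for $p\le p_d$ every network of maximum degree at most $d$ has capacity at least $\log n-9$. The constant is absolute, and the critical point is included (Theorem 3).
- We prove that for $p>p_d$ the capacity converges to a finite constant $\kappa_d(p)$ along every growing sequence of $d$-regular vertex-transitive networks with $\mathrm{girth}/\log(\mathrm{diameter})\to\infty$. Such sequences exist for every $d$, and $\kappa_d(p)$ is given by a recursion on a tree (Theorem 6 and Proposition 7).
- We show that the column ratios have their own threshold, $1/d$. Below it they exceed any constant multiple of $n$ on every large network of maximum degree at most $d$. Above it they are bounded on our explicit networks (Theorem 12). So the method of bounding capacity by column ratios misses the whole interval $p_d<p<1/d$.

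### 1.2 Related work

Biased coins are analysed for small groups in [4,7], and their capacity is estimated statistically in [12]. To our knowledge, neither a threshold nor a limiting capacity has been published for networks of bounded degree.

The number $p_d$ is known in coding theory. Decreusefond and Zémor [6] showed that cycle codes of $d$-regular graphs cannot be decoded beyond it, and Tillich and Zémor [18] showed that certain Ramanujan graphs attain it; see also [16]. These are the closest earlier results. In our language they concern the recovery of all the coins, and they give neither of our two bounds. On a network with many short cycles the coins cannot be recovered even below $p_d$, yet we show that the payer can be located. Above $p_d$, failure to recover the coins does not by itself hide the payer among linearly many users.

The overlap between two rows of our matrix also appears in physics, as the fidelity correlator of strong-to-weak symmetry breaking. A local version of it, analogous to our Definition 4, is studied in [8].

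Several of our tools are adapted from elsewhere. The barrier in Theorem 3 and the embedded branching process in Lemma 8 are standard for branching random walks (see [2] for the latter). The tree recursion is density evolution [17]. Lemma 9 follows the classical uniqueness argument for monotone concave maps; Yu and Polyanskiy [19] use a comparison of channels in this way for a different recursion. Lemma 10 is inspired by sprinkling in percolation [1] and by Montanari's use of a small perturbation of the observations [15].

### 1.3 Plan of the paper

Section 2 describes the channel. Section 3 proves the lower bound, and Section 4 computes the limit of the capacity above the threshold. Section 5 compares the results with partial anonymity and probable innocence.

## 2 Preliminaries on the protocol

Logarithms are in base 2, and $D(\cdot\|\cdot)$ is the Kullback–Leibler distance. A *network* is a finite connected simple graph $G=(V,E)$ with $n$ vertices. Each edge $e$ carries an independent bit $X_e$ with $\Pr[X_e=1]=p\in(0,1/2)$. We write

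$$b=d-1,\qquad \theta=\frac{1-p}{p},\qquad\lambda=\log\theta,\qquad z=2\sqrt{p(1-p)}.$$

Thus $p\le p_d$ iff $bz\le1$.

For $x\in\mathbb F_2^E$, let $(\partial x)_v$ be the sum of $x_e$ over the edges at $v$. Let $P$ be the distribution of $S=\partial X$. It is positive exactly on the vectors of even weight. If the master pays, the users announce $S$. If user $a$ pays, they announce $O=S+1_a$, whose distribution is $P_a(o)=P(o+1_a)$.

**Definition 1** The loss of anonymity $C(G,p)$ is the capacity $\max I(A;O)$ of the channel with rows $P_a$, $a\in V$.

By [4, Theorem 3], this is also the conditional capacity of the full protocol, when the information revealed by design is whether the master pays.

**Proposition 2** $C(G,p)$ is nonincreasing in $p$. If $G$ is vertex-transitive, the uniform input distribution attains it.

PROOF. An observer can simulate a larger $p$ by adding $\partial X'$ to $O$, for suitable independent coins $X'$. So the first claim follows by data processing. For the second, average an optimal input distribution over the automorphisms of $G$ and use the concavity of $I(A;O)$. □

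## 3 Loss of anonymity below the threshold

When $a$ is the payer, define

$$U=\sum_{v\in V}\frac{P_v(O)}{P_a(O)}.$$

At most $U$ users have likelihood as large as the payer's. Under the uniform input distribution, $1/U$ is the payer's a posteriori probability.

**Theorem 3** Let $G$ have maximum degree at most $d$, and let $p\le p_d$. For every payer $a$ and every $M\ge1$,

$$\Pr[U>M]\le 8/\sqrt M.$$

Consequently $C(G,p)\ge\log n-9$.

PROOF. The *height* $h(\xi)$ of a binary string $\xi$ is its number of ones minus its number of zeros. Let $m\ge1$ satisfy $\theta^{m-1}\le M<\theta^m$. Call a string *low* if all its prefixes have height less than $m$.

Below, $\pi$ ranges over the simple paths starting at $a$, including the empty path. Let $\mathcal E$ be the event that the string $X|_\pi$ is low for every $\pi$.

If $\pi$ has length $j$, then

$$\Pr[X|_\pi=\xi]=z^j\,2^{-j}\,\theta^{-h(\xi)/2}.\tag{1}$$

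The number $N_j$ of such paths satisfies $N_jz^j\le d/b\le3/2$. The factor $2^{-j}$ is the probability of $\xi$ as a trajectory of simple random walk. Summing (1) over all paths, and over the strings which first reach height $m$ at their last step, gives

$$\Pr[\text{not }\mathcal E]\le\tfrac32\,\theta^{-m/2}\le\tfrac32\,M^{-1/2}.\tag{2}$$

Next we bound $U$ on $\mathcal E$. Fix an even vector $s$, put $o=s+1_a$, and write

$$P(s;\pi,\xi)=\Pr[S=s,\ X|_\pi=\xi].$$

The product $\Pr[S=s,\mathcal E]\cdot\sum_vP_v(o)$ is the total weight of the pairs $(x,x')$ such that $x\in\mathcal E$, $\partial x=s$, and $\partial x'=s+1_a+1_v$ for some $v$.

For such a pair, the edge set $x+x'$ contains a simple path $\pi$ from $a$ to $v$. The string $\xi=x|_\pi$ is low, and $x'|_\pi$ is its complement. Flipping $x'$ along $\pi$ gives a configuration with boundary $s$ and restriction $\xi$, and divides its weight by $\theta^{h(\xi)}$. Hence

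$$\Pr[S=s,\mathcal E]\sum_vP_v(o)\le\sum_{\pi}\sum_{\xi\text{ low}}\theta^{h(\xi)}P(s;\pi,\xi)^2 .$$

Divide by $P_a(o)=P(s)$, use $P(s;\pi,\xi)\le P(s)$, and sum over $s$. By (1),

$$\mathbb E[U\,1_{\mathcal E}]\le\sum_\pi\sum_{\xi\text{ low}}\theta^{h(\xi)}\Pr[X|_\pi=\xi]\le\frac32\sum_{\xi\text{ low}}2^{-|\xi|}\,\theta^{h(\xi)/2},$$

where the last sum is over strings of all lengths.

A simple random walk visits $m-i$ at most $2i$ times on average before it hits $m$. So the last sum is at most

$$\sum_{i\ge1}2i\,\theta^{(m-i)/2}=\frac{2\,\theta^{(m-1)/2}}{(1-\theta^{-1/2})^2}\le4\sqrt M.$$

Here we used $\theta^{1/2}+\theta^{-1/2}=2/z\ge4$, which gives $\theta^{-1/2}\le2-\sqrt3$. Markov's inequality and (2) now give $\Pr[U>M]\le(6+\frac32)/\sqrt M$.

Finally, under the uniform input distribution,

$$H(A|O)=\mathbb E\log U\le\int_0^\infty\min(1,\,8\cdot2^{-t/2})\,dt=6+\frac2{\ln2}<9.\qquad\square$$

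In terms of hypothesis testing, an attacker who lists the $M$ users of greatest likelihood catches the payer with probability at least $1-8/\sqrt M$, however large the population is.

## 4 Computing the capacity above the threshold

The limit of the capacity turns out to be the evidence that a payer leaves in his own neighbourhood.

**Definition 4** Run the protocol on the infinite $d$-regular tree, and observe only the users at distance less than $m$ from the root. Let $\kappa_{d,m}(p)$ be the Kullback–Leibler distance between the distribution of this observation when the root pays and its distribution when the master pays. It is nondecreasing in $m$, and we set $\kappa_d(p)=\lim_m\kappa_{d,m}(p)$.

**Definition 5** A sequence of $d$-regular vertex-transitive networks is *admissible* if $n\to\infty$ and $\mathrm{girth}/\log(\mathrm{diameter})\to\infty$.

**Theorem 6** If $p>p_d$, then $\kappa_d(p)$ is finite and $C(G,p)\to\kappa_d(p)$ along every admissible sequence.

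A standard construction provides such sequences.

**Proposition 7** For every $d\ge3$ there is an admissible sequence of expanders.

PROOF. For $1\le j\le d$ let

$$s_j=\begin{pmatrix}3j&-9j^2-1\\1&-3j\end{pmatrix}\in SL_2(\mathbb Z).$$

As a Möbius map, $s_j$ is an involution which exchanges the inside and the outside of the unit circle centred at $3j$. These discs are disjoint. By the ping-pong lemma, the $s_j$ generate in $PSL_2(\mathbb Z)$ a free product of $d$ groups of order 2.

Take the Cayley graphs of $PSL_2(\mathbb F_q)$ with these generators, for large primes $q$. A nonempty reduced word of length $g$ differs from $\pm I$ and has entries of size $2^{O(g)}$. So the girth is $\Omega(\log q)$, as in [14].

Bourgain and Gamburd [3] proved that a finite symmetric set generating a non-elementary subgroup of $SL_2(\mathbb Z)$ gives expanding Cayley graphs of $SL_2(\mathbb F_q)$ for large primes $q$. This applies to $\{\pm s_j\}$, and expansion passes to the quotient. In particular the diameter is $O(\log q)$. □

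To prove Theorem 6, we first hide the announcements of a sparse set $T$ of users. The remaining leak can be estimated on a tree. We then show that giving the hidden announcements back to the attacker costs almost nothing.

### 4.1 Inference on a tree

Consider the ball of radius $\rho$ in the $d$-regular tree, rooted at $a$, and a set $T$ of its vertices. Each user in $T$ adds a private fair coin to his announcement, which is equivalent to hiding it.

Let $Y_v$ be the sum of the coins between $v$ and its children, plus the private coin if $v\in T$. Let $x_v\in[0,1/2]$ be the a posteriori probability of the less likely value of $Y_v$, given the announcements of the strict descendants of $v$. For the edge $e$ above a vertex $c$, define $x_e$ in the same way for $X_e$, given the announcements of $c$ and its descendants. To each $x$ we associate the *reliability* $\ell=\log\frac{1-x}{x}\in[0,\infty]$.

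Write $x*y=x+y-2xy$. Bayes' theorem gives two rules.

- **Edge rule.** Given the announcements strictly below $c$, we have $\ell_e=|\ell_c-\lambda|$ on an event of probability $p*x_c\ge p$. Otherwise $\ell_e=\ell_c+\lambda$.
- **Vertex rule.** The variables $x_{e_1},\dots,x_{e_j}$ of the edges just below $v$ are independent. If $v\notin T$ then $x_v=x_{e_1}*\dots*x_{e_j}$, which is 0 for a leaf. If $v\in T$ then $x_v=1/2$. In both cases $\ell_v\le\ell_{e_i}$ for each $i$.

The root announces $Y_a+1$ if it pays and $Y_a$ if the master pays. Let $Q_1,Q_0$ be the corresponding distributions of all the announcements, and put $\psi(x)=(1-2x)\log\frac{1-x}x$. Then

$$D(Q_1\|Q_0)=\mathbb E\,\psi(x_a),\qquad\sum\frac{Q_1^2}{Q_0}\le\mathbb E\,2^{\ell_a}.\tag{3}$$

We write $\hat x,\hat\ell$ for the variables obtained when $T$ consists of all vertices of depth at least $m$. Thus $\kappa_{d,m}(p)=\mathbb E\,\psi(\hat x_a)$, which is computed by applying the two rules $m$ times, starting from $1/2$.

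Call $T$ *$r$-dense* if every vertex of depth at most $\rho-r$ is in $T$ or has a descendant in $T$ at most $r$ levels below. Such a vertex has $\ell_v\le r\lambda$. The next lemma removes the dependence on $r$. It is the only place where the threshold is used.

**Lemma 8** Let $p_d<p_0<1/2$. There are an integer $k$ and a constant $K\ge1$, depending only on $d$ and $p_0$, with the following property. If $p\ge p_0$ and $T$ is $r$-dense, then $\mathbb E\,2^{\ell_v}\le K$ for every $v$ of depth at most $\rho-(k+2)r$.

PROOF. Let $z_0,\theta_0$ be the values of $z,\theta$ at $p_0$. Reveal the announcements in order of decreasing depth. Using auxiliary randomness, *mark* each edge with conditional probability exactly $p_0$, and only when the first case of the edge rule occurs. The marks are then independent. A marked edge has $\ell_e\le\max(\ell_c-\lambda,\lambda)$, and every edge has $\ell_e\le\ell_c+\lambda$.

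Call a downward path of length $k$ *good* if more than half of its edges are marked. If a good path leads from $v$ to $w$, the preceding inequalities give

$$\ell_v\le\max(\ell_w-\lambda,\ k\lambda).\tag{4}$$

For odd $k$, the expected number of good paths from a vertex is at least

$$b^k\binom{k}{(k+1)/2}p_0^{(k+1)/2}(1-p_0)^{(k-1)/2}\ge\frac{(bz_0)^k}{(k+1)\sqrt{\theta_0}}.$$

Since $bz_0>1$, we can fix $k$ so that this exceeds 1. Concatenations of good paths in the $b$-ary tree then form a supercritical Galton–Watson process. Let $\zeta>0$ be its survival probability.

Let $u$ have depth at most $\rho-(k+1)r$. With probability at least $\zeta$, it starts a chain of $r$ good paths. The end of the chain has reliability at most $r\lambda$, so (4) gives $\ell_u\le k\lambda$.

For $0\le i\le r$, the vertex $v$ has at least $2^i$ such descendants $u$ at distance $i$. Their reliabilities are independent, and $\ell_v\le\ell_u+i\lambda$ for each of them. Hence

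$$\Pr[\ell_v>(k+i)\lambda]\le(1-\zeta)^{2^i}.$$

For $i>r$ this probability is 0. So we may take $K=\theta_0^k+\sum_{i\ge0}\theta_0^{k+i+1}(1-\zeta)^{2^i}$. □

Applying the lemma with $r=m$ in a sufficiently deep tree gives $\mathbb E\,2^{\hat\ell_v}\le K$. Since $\psi(x)\le\ell$, it follows that $\kappa_{d,m}(p)\le\log K$ for all $m$. Thus $\kappa_d(p)$ is finite.

We now show that a sparse hidden set protects the root almost as well as a whole hidden level.

**Lemma 9** For every $\varepsilon>0$ there is an $m$, depending only on $d,p_0,\varepsilon$, with the following property. If $p\ge p_0$, $T$ is $r$-dense and $\rho\ge m+(k+2)r$, then

$$\mathbb E\,\psi(x_a)\le\kappa_{d,m}(p)+\varepsilon.$$

PROOF. Let $\Phi$ be the set of continuous, concave, nondecreasing functions on $[0,1/2]$ which vanish at 0. Write $x\succeq_\omega\hat x$ if $\mathbb E\varphi(x)\ge\omega\,\mathbb E\varphi(\hat x)$ for all $\varphi\in\Phi$. Put

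$$\eta=\frac1{1+\theta_0K},\qquad\omega_0=\frac2{1+K},\qquad\omega_{i+1}=\omega_i+\eta^2\omega_i(1-\omega_i)^d.$$

The sequence $\omega_i$ is nondecreasing and tends to 1. We prove by induction that $x_v\succeq_{\omega_i}\hat x_v$ for all $v$ of depth $m-i$.

*Depth $m$.* Here $\hat x_v=1/2$. Lemma 8 and Jensen's inequality give $\mathbb Ex_v\ge1/(1+K)$. The claim follows from $\varphi(x)\ge2x\,\varphi(1/2)$.

*Edges preserve the relation.* Extend $\varphi\in\Phi$ to a concave function on $[0,1]$, symmetric about $1/2$. The function $g(s,t)=(s+t)\,\varphi(s/(s+t))$ is concave, and

$$\mathbb E[\varphi(x_e)\mid x_c=x]=g\big(px,(1-p)(1-x)\big)+g\big((1-p)x,\,p(1-x)\big).$$

The right side is concave in $x$, symmetric about $1/2$, and zero at 0. So it belongs to $\Phi$. Hence $x_c\succeq_\omega\hat x_c$ implies $x_e\succeq_\omega\hat x_e$.

*Vertices improve the relation.* Suppose that the $j\in\{b,d\}$ edges below $v$ satisfy $x_{e_i}\succeq_\omega\hat x_{e_i}$. The $\hat x_{e_i}$ are independent and identically distributed. Their mean is at least $\eta$, because $\mathbb E\,2^{\hat\ell_e}\le\theta_0K$. Define

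$$f(i)=\mathbb E\,\varphi(\hat x_{e_1}*\dots*\hat x_{e_i}),\qquad f(0)=0.$$

The difference $\varphi(x*y)-\varphi(y)$ belongs to $\Phi$ as a function of $x$. We can therefore replace each $x_{e_i}$ in turn by a variable equal to $\hat x_{e_i}$ with probability $\omega$ and to 0 otherwise, without increasing the expectation. Thus $\mathbb E\varphi(x_v)\ge\mathbb Ef(N)$, where $N$ is binomial with parameters $j,\omega$. This also holds if $v\in T$, since $x_v$ is then maximal.

The same difference is nonincreasing in $y$, so $f$ is concave. It follows that

$$\mathbb Ef(N)\ge\omega f(j)+\Pr[N=1]\,\big(f(1)-f(2)/2\big).$$

For $w=x*y>0$ we have $x,y\le w$, so concavity gives

$$\varphi(x)+\varphi(y)-\varphi(w)\ge\frac{x+y-w}{w}\,\varphi(w)\ge4xy\,\varphi(1/2).$$

Hence $f(1)-f(2)/2\ge2\eta^2\varphi(1/2)\ge\eta^2f(j)$. Since $\Pr[N=1]\ge\omega(1-\omega)^d$ and $f(j)=\mathbb E\varphi(\hat x_v)$, the induction is complete.

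*Conclusion.* The function $\psi$ is convex and decreasing. Let $\psi_0$ agree with $\psi$ on $[x_0,1/2]$, and with its tangent at $x_0$ on $[0,x_0]$. Then $0\le\psi_0\le\psi$. Since $\mathbb E\,2^{\ell_a}\le K$, we can choose $x_0$, depending only on $K$ and $\varepsilon$, so that

$$\mathbb E(\psi-\psi_0)(x_a)\le\mathbb E[\ell_a\,1_{x_a<x_0}]\le\varepsilon/2.$$

Applying $x_a\succeq_{\omega_m}\hat x_a$ to $\psi_0(0)-\psi_0\in\Phi$ gives

$$\mathbb E\,\psi_0(x_a)\le\kappa_{d,m}(p)+(1-\omega_m)\psi_0(0).$$

Choose $m$ so that the last term is at most $\varepsilon/2$. □

### 4.2 Restoring the hidden announcements

We return to a finite network, with a nonempty set $T\subseteq V$. Split an observable as $o=(y,w)$, where $w$ is its restriction to $T$, and write

$$P_a(y,w)=\mu_a(y)\,\nu_a(w|y).$$

Let $\mu$ be the distribution of $y$ when the master pays. Both $\mu$ and $\mu_a$ have full support, and translation by $1_a$ exchanges them.

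The obvious bound on the information in $w$ is $|T|$ bits, which is useless here. The following bound depends instead on the *fraction* $|T|/n$.

**Lemma 10** Let $G$ be $d$-regular and vertex-transitive, with diameter $L$, and let $0<p_1<p_2<1/2$. Suppose that for all $a\in V$ and $p\in[p_1,p_2]$,

$$D(\mu_a\|\mu)\le B,\qquad\sum_y\mu_a(y)^2/\mu(y)\le K.$$

Then $C(G,p_2)\le B+c\,L^{3/2}(|T|/n)^{1/4}$, where $c$ depends only on $d,K,p_1,p_2$.

PROOF. Let $P^e$ be $P$ translated by $\partial e$. Differentiating one coin at a time gives

$$(1-2p)\,\frac{dP}{dp}=\sum_e(P^e-P).$$

Translations preserve entropy, so

$$(1-2p)\frac{d}{dp}H(S)=\sum_eD(P^e\|P)=\sum_{uv\in E}D(P_u\|P_v).$$

The same identity holds for the marginal on $V\setminus T$. Subtracting it and using the chain rule, we get

$$(1-2p)\frac d{dp}H(S_T\,|\,S_{V\setminus T})=\sum_{uv\in E}J_{uv},\qquad J_{uv}=\mathbb E_{y\sim\mu_u}D\big(\nu_u(\cdot|y)\,\|\,\nu_v(\cdot|y)\big).$$

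Translation by $1_u+1_v$ shows that $J_{uv}=J_{vu}$. The conditional entropy lies in $[0,|T|]$. With $\delta=p_2-p_1$, the mean value theorem therefore gives a $p\in[p_1,p_2]$ at which

$$\sum_{uv\in E}J_{uv}\le|T|/\delta.\tag{5}$$

We work at this $p$ from now on.

Let $t_{uv}(y)\in[0,1]$ be the total variation distance between $\nu_u(\cdot|y)$ and $\nu_v(\cdot|y)$. We have $\sum\mu^2/\mu_u=\sum\mu_u^2/\mu\le K$. For an edge $uv$, the Cauchy–Schwarz and Pinsker inequalities give

$$\mathbb E_\mu t_{uv}\le\sqrt{K\,\mathbb E_{\mu_u}t_{uv}^2}\le\sqrt{KJ_{uv}}.$$

Choose $a,a'$ independently and uniformly, and then a uniformly random shortest path between them. This path has a distribution invariant under automorphisms. So each of its at most $L$ steps starts at any given vertex with probability at most $1/n$. The triangle inequality, Cauchy–Schwarz and (5) give

$$\mathbb E_{a,a'}\mathbb E_\mu t_{aa'}\le\frac Ln\sum_u\sum_{v\sim u}\sqrt{KJ_{uv}}\le L\sqrt{\frac{2dK|T|}{\delta n}}.\tag{6}$$

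Flipping the coins along a shortest path shows that $P_a/P_{a'}$ lies in $[\theta^{-L},\theta^L]$, and hence so does $\mu_a/\mu_{a'}$. Thus $|\log(\nu_a/\nu_{a'})|\le2\lambda L$ on the common support. For each $y$,

$$D(\nu_a\|\nu_{a'})\le\sum_w(\nu_a-\nu_{a'})\log\frac{\nu_a}{\nu_{a'}}\le4\lambda L\,t_{aa'}(y).$$

For any distribution $Q$ we have $I(A;O)\le\mathbb E_aD(P_a\|Q)$. Take $Q(y,w)=\mu(y)\,\nu_{a'}(w|y)$ and average over $a'$. By Proposition 2 and Cauchy–Schwarz,

$$C(G,p_2)\le C(G,p)\le B+4\lambda L\,\mathbb E_{a,a'}\mathbb E_{\mu_a}t_{aa'}\le B+4\lambda L\sqrt{K\,\mathbb E_{a,a'}\mathbb E_\mu t_{aa'}}.$$

Now insert (6). □

### 4.3 The limit of the capacity

PROOF OF THEOREM 6. Finiteness was shown after Lemma 8.

*Upper bound.* Fix $\varepsilon>0$ and $p_0\in(p_d,p)$, and take $k,K,m$ from Lemmas 8 and 9. The function $\kappa_{d,m}$ is continuous. So there is a $p_1\in[p_0,p)$ such that $\kappa_{d,m}\le\kappa_d(p)+\varepsilon$ on $[p_1,p]$.

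Let $G$ be a member of the sequence, with diameter $L$. Put $r=\lceil7\log L\rceil$ and $\rho=m+(k+2)r$. Along the sequence $L\to\infty$, and eventually the girth exceeds $2\rho$.

Select each vertex independently with probability $r2^{-r}$. Then add every vertex $v$ which has a neighbour $u$ such that no path of length $r$ from $v$ avoiding $u$ ends at a selected vertex. For given $v,u$ these paths have $b^r\ge2^r$ distinct ends. So $v$ is added with probability at most $de^{-r}$. Some outcome is therefore a nonempty set $T$ with

$$|T|/n\le(r+d)\,2^{-r}$$

which is $r$-dense in the depth-$\rho$ tree around every user $a$.

The announcements in $G$, with $T$ masked, are obtained from those in this tree by padding with zeros and adding the contribution of all the other coins. That contribution is independent of the tree and of who pays. By data processing, (3), and Lemmas 8 and 9, the hypotheses of Lemma 10 hold on $[p_1,p]$ with $B=\kappa_d(p)+2\varepsilon$. Hence

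$$C(G,p)\le\kappa_d(p)+2\varepsilon+O\big((r+d)^{1/4}L^{-1/4}\big),$$

and the last term tends to 0.

*Lower bound.* Fix any $m\ge1$, let the girth exceed $2m$, and let $A$ be uniform. Consider the restriction of $o$ to the users at distance less than $m$ from $v$. Let $\Lambda_v(o)$ be the ratio of its probabilities under $P_v$ and under $P$. Then $\mathbb E\log\Lambda_A(O)=\kappa_{d,m}(p)$.

Flipping a path of length $m$ from $v$ shows that $\Lambda_v\le\theta^m$. Given $A=a$, the variable $\Lambda_v(O)$ has mean 1 unless $v$ is one of the at most $d^m$ users at distance less than $m$ from $a$. By the Gibbs and Jensen inequalities,

$$I(A;O)\ge\mathbb E\log\frac{\Lambda_A(O)}{\frac1n\sum_v\Lambda_v(O)}\ge\kappa_{d,m}(p)-\log\Big(1+\frac{(d\theta)^m}n\Big).$$

Let $n\to\infty$ and then $m\to\infty$. □

## 5 Relation with existing anonymity notions

Let $\gamma(G,p)$ be the maximum of $P_a(o)/P_v(o)$ over users $a,v$ and odd vectors $o$. This is the least constant with which the protocol satisfies *partial anonymity* [4, Definition 16]. *Probable innocence*, in the sense of Chatzikokolakis and Palamidessi used in [4], is the condition $\gamma\le n-1$.

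We express $\gamma$ through the zero-field Ising model on $G$, at the inverse temperature $\beta$ with $\tanh\beta=1/\theta$. Write $\langle\cdot\rangle$ for its expectation, and put $\tau(a,v)=\langle\sigma_a\sigma_v\rangle$.

**Proposition 11** For every network, $\gamma(G,p)=1/\min_{a,v}\tau(a,v)$.

PROOF. Let $\sigma_s$ be the product of the spins on the support of $s$. The high-temperature expansion gives

$$\langle\sigma_s\rangle=\frac{\sum_{\partial x=s}\theta^{-|x|}}{\sum_{\partial x=0}\theta^{-|x|}}=\frac{P(s)}{P(0)}.\tag{7}$$

Griffiths' second inequality [13] states that $\langle\sigma_s\sigma_{s'}\rangle\ge\langle\sigma_s\rangle\langle\sigma_{s'}\rangle$. Hence $P(s+1_a+1_v)\ge\tau(a,v)P(s)$, with equality at $s=0$. □

**Theorem 12**

(i) Let $p<1/d$ and $\alpha=\log\theta/\log b$, so that $\alpha>1$. Every network with $n\ge6$ users and maximum degree at most $d$ has

$$\gamma(G,p)\ge2(1-b/\theta)\,(n/6)^{\alpha}.$$

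(ii) If $p>1/d$, then $\gamma(G,p)$ is bounded along every admissible sequence of expanders.

PROOF. (i) Every $x$ with $\partial x=1_a+1_v$ is the edge-disjoint union of a simple path from $a$ to $v$ and an even subgraph. So (7) gives Fisher's bound [10]

$$\tau(a,v)\le\sum_{\pi:a\to v}\theta^{-|\pi|}.$$

Let $R$ be the largest integer with $6b^{R-1}\le n$. At most $3b^{R-1}\le n/2$ vertices are at distance less than $R$ from $a$. The sum of $\tau(a,v)$ over the other vertices is at most

$$\frac32\sum_{j\ge R}(b/\theta)^j\le\frac{3\,(n/6)^{1-\alpha}}{2(1-b/\theta)}.$$

Divide by $n/2$ and apply Proposition 11.

(ii) We use two known facts. First, the random-cluster representation and its comparison inequality [11] show that $\tau(a,v)$ is at least the probability that $a$ and $v$ are connected when edges are kept independently with probability $1/\theta$. Second, on $d$-regular expanders whose girth tends to infinity, keeping edges with a fixed probability above $1/(d-1)$ leaves a component of linear size with probability tending to 1 [1].

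Here $1/\theta>1/(d-1)$. By transitivity, there is thus a $c>0$ such that eventually $\sum_v\tau(a,v)\ge cn$ for every $a$.

We finish with an argument of Schramm (see [9]). Join $a$ and $v$ whenever $\tau(a,v)\ge c'=\min(c/2,1/\theta)$. The resulting graph contains $G$, and each of its closed neighbourhoods has at least $cn/2$ vertices. So its diameter is at most $6/c$. Griffiths' inequality gives $\tau(a,v)\ge\tau(a,u)\,\tau(u,v)$, and therefore $\min\tau\ge(c')^{6/c}$. □

For networks of maximum degree at most $d$, the results can be summarized as follows.

| Coins | Capacity | Probable innocence, for large $n$ |
|---|---|---|
| $p\le p_d$ | at least $\log n-9$ on every network | fails on every network |
| $p_d<p<1/d$ | tends to $\kappa_d(p)$ on the networks of Proposition 7 | fails on every network |
| $p>1/d$ | tends to $\kappa_d(p)$ on the same networks | holds on those networks |

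The middle row shows the limit of the approach through partial anonymity. The capacity bound of [4, Theorem 17] grows as $\log\gamma-O(\log\log\gamma)$. Even without its symmetry hypothesis, by Theorem 12(i) it would exceed the trivial bound $\log n$ on every large network in this row, while the true capacity can be bounded. For large $d$ the row covers roughly $1/(4d^2)<p<1/d$.

We leave two questions open. One is whether probable innocence is attainable on large networks at $p=1/d$ exactly. The other is whether $\kappa_d(p)$ is the smallest limiting capacity among all networks of maximum degree $d$, including those with short cycles or without symmetry.

## References

[1] N. Alon, I. Benjamini, A. Stacey, Percolation on finite graphs and isoperimetric inequalities, Ann. Probab. 32 (2004).

[2] J. D. Biggins, The first- and last-birth problems for a multitype age-dependent branching process, Adv. Appl. Probab. 8 (1976).

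[3] J. Bourgain, A. Gamburd, Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$, Ann. of Math. 167 (2008).

[4] K. Chatzikokolakis, C. Palamidessi, P. Panangaden, Anonymity protocols as noisy channels, Inform. and Comput. 206 (2008).

[5] D. Chaum, The dining cryptographers problem: unconditional sender and recipient untraceability, J. Cryptology 1 (1988).

[6] L. Decreusefond, G. Zémor, On the error-correcting capabilities of cycle codes of graphs, Combin. Probab. Comput. 6 (1997).

[7] Y. Deng, C. Palamidessi, J. Pang, Weak probabilistic anonymity, Proc. SecCo (2005).

[8] F. Divi, L. A. Lessa, C. Wang, Local strong-to-weak spontaneous symmetry breaking, arXiv:2605.28967 (2026).

[9] P. Easo, T. Hutchcroft, Supercritical percolation on finite transitive graphs I: uniqueness of the giant component, Duke Math. J. 173 (2024).

[10] M. E. Fisher, Critical temperatures of anisotropic Ising lattices II: general upper bounds, Phys. Rev. 162 (1967).

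[11] G. Grimmett, The Random-Cluster Model, Springer, 2006.

[12] S. Jha, Statistical analysis of privacy and anonymity guarantees in randomized security protocol implementations, arXiv:0906.5110 (2009).

[13] D. G. Kelly, S. Sherman, General Griffiths' inequalities on correlations in Ising ferromagnets, J. Math. Phys. 9 (1968).

[14] G. A. Margulis, Explicit constructions of graphs without short cycles and low density codes, Combinatorica 2 (1982).

[15] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008).

[16] P. Nelson, S. H. M. van Zwam, The maximum-likelihood decoding threshold for cycle codes of graphs, arXiv:1504.05225 (2015).

[17] T. Richardson, R. Urbanke, Modern Coding Theory, Cambridge University Press, 2008.

[18] J.-P. Tillich, G. Zémor, Optimal cycle codes constructed from Ramanujan graphs, SIAM J. Discrete Math. 10 (1997).

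[19] Q. Yu, Y. Polyanskiy, Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, IEEE Trans. Inform. Theory 70 (2024).
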